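# Learning Gapped Long-Range Quantum Systems at Every Decay Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the prediction of ground state expectation values from data, across a family of gapped Hamiltonians with power law interactions in $D$ dimensions. Šmíd and Bondesan treated decay exponents $\alpha>2D$, with a sample complexity logarithmic in the number of qubits and exponential in a power of the inverse error. They left $\alpha\le 2D$ open. Here we give guarantees for every $\alpha\ge0$ and every distribution of the parameters. For $\alpha\le D$ we use the standard Kac normalisation and assume a unique ground state. For observables with known weights, the number of samples is independent of the system size, and for all $\alpha\neq D$ it is polynomial in the inverse error. At $\alpha=D$ the polynomial bound holds for all sufficiently large systems. For large systems with $\alpha\le D$, including Coulomb-type and all-to-all couplings, the learner is a kernel method that also runs in polynomial time. Finally, we show that without the normalisation $\Omega(n^{1-\alpha/D})$ samples can be necessary for $n$ qubits.

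## 1 Introduction

Ground states of interacting quantum systems are expensive to compute and to prepare. When a whole family of Hamiltonians is of interest, one would like to pay this cost at a few parameter values and let a machine learning (ML) model predict the rest. Each training point then costs an experiment or a simulation, so the main question is how many points are needed.

For gapped short-range systems of $n$ qubits, the first guarantee was given in [2]. It was improved in [3, 4] to $\log(n)\,2^{\operatorname{polylog}(1/\epsilon)}$ samples at error $\epsilon$. Wanner et al. [5] removed the factor $\log n$ by building the known coefficients of the observable into the features. A polynomial dependence on $1/\epsilon$ was obtained in [6], but only for a bounded number of parameters.

Many experimental systems have interactions that decay as a power $r^{-\alpha}$ of the distance [7]. The closest work to ours is that of Šmíd and Bondesan [1]. They proved that $\log(n)\,2^{\mathcal O(\epsilon^{-\omega}\log(1/\epsilon))}$ samples suffice for $\alpha>2D$, where $\omega$ diverges as $\alpha\to2D$. Beyond two-body interactions, their proof uses a Lieb-Robinson bound conjectured in [8]. The threshold $2D$ recurs in later locality estimates [10, 11]. Wang and Hazzard [9] bound the response to a local perturbation for all $\alpha>D$, but for $\alpha\le2D$ their exponent depends on the gap and need not give a summable bound.

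The threshold excludes dipolar interactions in two and three dimensions, Coulomb decay in every dimension, and cavity-mediated couplings. For $\alpha<D$ the basic mechanism of [1, 3, 4, 5] is also lost. Most of the field acting on a qubit comes from distant sites, so its state is not determined by nearby parameters. We know of no earlier size-independent or logarithmic guarantee for $\alpha\le2D$.

Our contributions are the following.

- We prove a *size-independent sample complexity for every* $\alpha\ge0$. It is *polynomial in* $1/\epsilon$, with a restriction only at $\alpha=D$.
- For $\alpha\le D$ we construct a kernel that learns large systems in *polynomial time*. No weak-coupling assumption is made.
- We show that *the Kac normalisation cannot be dropped*. For bare couplings with $\alpha<D$, the logarithmic scaling asked about in [1] is false.

### 1.1 Summary of main results

#### 1.1.1 Machine learning algorithm

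The data are independent pairs $(x^{(i)},y^{(i)})$. Here $x$ lists the parameters of the Hamiltonian, and $y$ estimates the ground state expectation of $O=\sum_{I\in\mathcal S}a_IO_I$. The learner knows upper bounds on the interaction strengths, but not the interactions themselves. It minimises the squared error over a convex set of linear models.

For large systems with $\alpha\le D$, the features are those of a kernel computed by $\mathcal O(\log(1/\epsilon))$ rounds of message passing on the interaction hypergraph. Otherwise the feature is a matrix, and the weights form a density matrix.

#### 1.1.2 Theoretical guarantees

**Theorem 1.1** (Theorem 3.1, informal). *At fixed confidence, the following numbers of samples suffice for prediction error $\epsilon$.*

| Decay | Bound of [1] | This work |
|---|---|---|
| exponential | $\log(n)\,2^{\operatorname{polylog}(1/\epsilon)}$ | $\operatorname{poly}(1/\epsilon)$ |
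| $\alpha>2D$ | $\log(n)\,2^{\mathcal O(\epsilon^{-\omega}\log(1/\epsilon))}$ | $\operatorname{poly}(1/\epsilon)$ |
| $D<\alpha\le2D$ | none | $\operatorname{poly}(1/\epsilon)$ |
| $\alpha=D$ | none | $\operatorname{poly}(1/\epsilon)$ if $\log n\ge C/\epsilon$, and $2^{\mathcal O(1/\epsilon)}$ always |
| $0\le\alpha<D$ | none | $\operatorname{poly}(1/\epsilon)$ |

*If the weights $a_I$ are unknown, the last column is multiplied by $\mathcal O(\log n)$. For $\alpha\le D$ and large $n$, the running time is linear in the number of terms and polynomial in the number of samples.*

*Proof strategy.* For $\alpha\le D$, the gap forces local expectations to be close to those of a product state, which is a nondegenerate approximate critical point of the classical energy. The gap gives nondegeneracy only in $\ell_2$, and a multiscale argument upgrades it to $\ell_\infty$. We can then continue the critical point holomorphically from a decoupled system, in a domain whose size does not depend on $n$. Hence $\mathcal O(\log(1/\epsilon))$ Taylor coefficients determine the observable. The $r$-th coefficient has norm $e^{\mathcal O(r)}$ for our kernel.

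For $\alpha>D$, we approximate the observable by a circuit of polynomial description length, acting on one fixed unknown state of $\operatorname{poly}(1/\epsilon)$ qubits. The statistical cost of that state is only linear in its number of qubits.

### 1.2 Outline of the paper

Section 2 gives the setting and the approximation results. Section 3 derives the upper and lower bounds on the sample complexity, and Section 4 concludes. Appendix A proves the approximation results, using a matrix lemma from Appendix B and a Lieb-Robinson bound from Appendix C.

## 2 Quantum information bounds

### 2.1 Setup and notation

The $n$ qubits occupy a subset $\Lambda$ of the torus $\mathbb T=\mathbb Z_L^D$, $L\ge2$, with the $\ell_\infty$ distance $d$. A box with open boundaries is placed in a torus of twice its side. Define

$$
\kappa=\sum_{j\in\mathbb T}(1+d(0,j))^{-\alpha},\qquad
\pi_{ij}=\frac{(1+d(i,j))^{-\alpha}}{\kappa},\qquad
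\eta^2=\sum_{j\in\mathbb T}\pi_{0j}^2 .
$$

The Kac factor $\kappa$ is bounded for $\alpha>D$. It is of order $\log L$ for $\alpha=D$, and of order $L^{D-\alpha}$ for $\alpha<D$. Using $\eta^2\le1/\kappa$ for $\alpha<D$, and summing directly for $\alpha=D$, we get

$$
\eta\le CL^{-(D-\alpha)/2}\quad(\alpha<D),\qquad \eta\le C/\log L\quad(\alpha=D). \tag{1}
$$

Let $\mathcal P_k$ be the set of nonempty subsets of $\Lambda$ with at most $k$ elements. We consider

$$
H(x)=\sum_{J\in\mathcal P_k}h_J(x_J),\qquad O(x)=\sum_{I\in\mathcal S}a_IO_I(x_I),\qquad x_J\in[-1,1]^q,
$$

where $\mathcal S\subseteq\mathcal P_k$, $a_I\ge0$ and $\sum_Ia_I\le1$. Each term acts on the qubits in its index set, which need not be close together. Call a Hermitian-valued function on $[-1,1]^q$ *admissible* if it is $C^1$, has operator norm at most $1$, and is $1$-Lipschitz for the $\ell_\infty$ norm. We assume:

- **(A1)** Each $O_I$ is admissible, and each $h_J$ is $w_J$ times an admissible function. The numbers $w_J\ge0$ are known, with $w_{\{i\}}=g$ and $\sum_{J\ni i,j}w_J\le g\,\pi_{ij}$ for $i\ne j$.
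- **(A2)** For every $x$, the lowest eigenvalue of $H(x)$ lies at least $\gamma$ below the rest of the spectrum. If $\alpha\le D$, it is simple.

In particular $\sum_{J\ni i}w_J\le2g$. Both decay conditions of [1] imply (A1) with some $\alpha>2D$, by the counting lemmas in Appendix A.1 of that paper.

Let $\rho(x)$ be the normalised ground space projector, and set

$$
f_I(x)=\operatorname{Tr}\big(O_I(x_I)\rho(x)\big),\qquad f=\sum_{I\in\mathcal S}a_If_I .
$$

All constants $C,c>0$, including those hidden in $\mathcal O$ and $\operatorname{poly}$, depend only on $D,\alpha,k,q,g,\gamma$. They may change from line to line.

### 2.2 Dependency of observables on Hamiltonian parameters

#### 2.2.1 Power law with $\alpha\le D$

Write $\sigma_i=(X_i,Y_i,Z_i)$. The *classical energy* $E(m)$ is obtained from the Pauli expansion of $H(x)$ by substituting a vector $m_i$ for each $\sigma_i$. It is affine in each $m_i$. For unit vectors $e=(e_i)$, let $\langle\cdot\rangle_e$ denote expectation in the product state with these Bloch vectors.

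**Lemma 2.1.** *Let $\alpha\le D$ and let $\eta$ be below a sufficiently small constant. There are unit vectors $e_i\in\mathbb R^3$ and numbers $\lambda_i\in[\gamma/4,4g]$, continuous in $x$, such that:*

1. *$|\operatorname{Tr}(B\rho(x))-\langle B\rangle_e|\le C\eta\|B\|$ for every $B$ acting on at most $k$ qubits.*
2. *$|\nabla_iE(e)+\lambda_ie_i|\le C\eta$ for every $i$.*
3. *$\xi\cdot E''(e)\xi+\sum_i\lambda_i|\xi_i|^2\ge c\sum_i|\xi_i|^2$ whenever $\xi_i\perp e_i$ for all $i$.*

For $\alpha=0$, part 1 is due to Kim and Kuwahara [12]. Like them, we start from the trade-off between gap and variance [13]. Part 1 alone does not identify which of the possibly many critical points of $E$ is relevant. Part 3 lets us follow the correct one as $x$ varies.

We now define the kernel. Partition $[-1,1]^q$ into $2^{q\ell}$ equal cubes, and let $x_J^{[\ell]}$ be the centre of the cube containing $x_J$. Fix a depth $T$. Starting from $K_i^{(0)}=1$, define functions of two parameter vectors $x,x'$ by

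$$
\chi_J=\sum_{\ell=0}^T2^{-\ell-1}\mathbf 1\big(x_J^{[\ell]}=x_J'^{[\ell]}\big),\qquad
\widehat K_J^{(r)}=\chi_J\prod_{j\in J}\Big(\frac{1+K_j^{(r)}}2\Big)^2,\qquad
K_i^{(r+1)}=\sum_{J\ni i}\frac{w_J}{2g}\widehat K_J^{(r)}. \tag{2}
$$

These are positive semidefinite kernels with values in $[0,1]$. We write $\|\cdot\|_K$ for the norm in the reproducing kernel Hilbert space of $K$.

**Proposition 2.2.** *Let $\alpha\le D$. There are constants $C_0,C$ such that, if $C_0\eta\le\epsilon\le1/2$ and $T=\lceil C\log(1/\epsilon)\rceil$, then for each $I$ some function $\tilde f_I$ satisfies*

$$
\sup_x|\tilde f_I(x)-f_I(x)|\le\epsilon,\qquad \|\tilde f_I\|_{\widehat K_I^{(T)}}\le\operatorname{poly}(1/\epsilon).
$$

The proof occupies Appendices A.1–A.3. It adapts Barvinok's interpolation method [14]; see [15] for analytic extrapolation within short-range gapped phases. The recursion (2) is in the spirit of compositional kernels [16], and $\chi_J$ is a multiscale version of the grid features of [1, 3].

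#### 2.2.2 Power law with $\alpha>D$

**Proposition 2.3.** *Let $\alpha>D$ and $0<\epsilon\le1/2$. For each $I$ there is a Hermitian matrix-valued function $\Phi_I(x)$, of norm at most $1$ and dimension at most $2^{\operatorname{poly}(1/\epsilon)}$, with the following property. For all $H,O_I$ satisfying (A1) and (A2), some density matrix $\varrho$ satisfies*

$$
\sup_x|\operatorname{Tr}(\varrho\,\Phi_I(x))-f_I(x)|\le\epsilon .
$$

*For every $\alpha\ge0$, the same holds with dimension at most $2^{\operatorname{poly}(n/\epsilon)}$.*

The proof is in Appendix A.4. As in [1, 3], it begins by discarding distant parameters. It then discretises the unknown interactions one at a time, instead of discretising the joint parameter space. The idea that an unknown state costs only the logarithm of its dimension goes back to Aaronson [17].

## 3 Machine learning model and sample complexity bounds

### 3.1 Generalisation bounds for a single observable

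Fix $\epsilon_1\in(0,1/2]$. We speak of the *kernel regime* if $\alpha\le D$ and $\epsilon_1\ge C_0\eta$. In that regime, let $\mathcal F_I$ be the ball for $\|\cdot\|_{\widehat K_I^{(T)}}$ whose radius is given by Proposition 2.2 at accuracy $\epsilon_1$. Otherwise let

$$
\mathcal F_I=\{x\mapsto\operatorname{Tr}(\varrho\,\Phi_I(x)):\ \varrho\ge0,\ \operatorname{Tr}\varrho\le1\},
$$

with $\Phi_I$ from Proposition 2.3 at accuracy $\epsilon_1$.

If the $a_I$ are known, we use them as in [5] and take the hypothesis class $\mathcal H=\sum_Ia_I\mathcal F_I$. If they are unknown, we take $\mathcal H=\operatorname{conv}\bigcup_I\mathcal F_I$. The learner returns any $h_*\in\mathcal H$ whose training error $\widehat R(h)=\frac1N\sum_i|h(x^{(i)})-y^{(i)}|^2$ is within $\epsilon_3/2$ of the minimum.

**Theorem 3.1.** *Let $\alpha\ge0$, assume (A1) and (A2), and let $\epsilon_1,\epsilon_3,\delta\in(0,1/2]$. Draw the data independently from any distribution $\mathcal D$ with $|y|\le2$ and $\mathbb E|y-f(x)|^2\le\epsilon_2^2$. Suppose the $a_I$ are known and*

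$$
N\ge\epsilon_3^{-2}\,\mathcal N(\epsilon_1)\log(1/\delta),\qquad
\mathcal N(\epsilon)=\begin{cases}\operatorname{poly}(1/\epsilon)&\text{if }\alpha\ne D\text{ or }\epsilon\ge C_0\eta,\\ 2^{\mathcal O(1/\epsilon)}&\text{otherwise.}\end{cases}
$$

*Then, with probability at least $1-\delta$,*

$$
\mathbb E_{(x,y)\sim\mathcal D}|h_*(x)-y|^2\le(\epsilon_1+\epsilon_2)^2+\epsilon_3 .
$$

*For unknown $a_I$, the same holds with $\log(|\mathcal S|/\delta)$ in place of $\log(1/\delta)$. In the kernel regime, training and prediction take $\mathcal O(|\mathcal E|N^3)$ arithmetic operations, where $\mathcal E=\mathcal S\cup\{J:w_J>0\}$.*

*Proof.* For a fixed sample and independent uniform signs $s_i$, let

$$
\mathfrak R(\mathcal F)=\mathbb E\sup_{h\in\mathcal F}\frac1N\sum_is_ih(x^{(i)}).
$$

We first find $B\ge1$ such that $|h|\le B$ on $\mathcal F_I$ and $\mathfrak R(\mathcal F_I)\le B/\sqrt N$ for every sample. For a ball of a kernel bounded by $1$, the radius has both properties [20]. For the matrix class we use [19, Theorem 4.1.1]. It says that Hermitian $M\times M$ matrices $A_i$ of norm at most $1$ satisfy

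$$
\mathbb E\Big\|\sum_{i=1}^Ns_iA_i\Big\|\le\sqrt{2N\log(2M)} .
$$

So we can take $B=\sqrt{2\log(2M)}$, where $M$ is the dimension of $\Phi_I$.

This gives $B=\operatorname{poly}(1/\epsilon_1)$ in the kernel regime and for $\alpha>D$. In the remaining case $\epsilon_1<C_0\eta$ and $B=\operatorname{poly}(n/\epsilon_1)$. By (1) and $n\le L^D$, we then have $n\le\operatorname{poly}(1/\epsilon_1)$ for $\alpha<D$, and $n\le2^{\mathcal O(1/\epsilon_1)}$ for $\alpha=D$. In all cases $\mathcal N(\epsilon_1)=CB^4$ has the stated form.

For known weights, $\mathfrak R(\mathcal H)=\sum_Ia_I\mathfrak R(\mathcal F_I)\le B/\sqrt N$. For unknown weights, note that flipping one sign changes the supremum over $\mathcal F_I$ by at most $2B/N$. That supremum is therefore sub-Gaussian with variance proxy $B^2/N$. Taking the maximum over $I$ gives

$$
\mathfrak R(\mathcal H)\le B\big(1+\sqrt{2\log|\mathcal S|}\big)/\sqrt N .
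$$

Let $R(h)=\mathbb E|h(x)-y|^2$. On $\mathcal H$ the loss is at most $9B^2$ and is $6B$-Lipschitz in the prediction. The Rademacher bound and the contraction lemma [20] give, with probability at least $1-\delta$,

$$
\sup_{h\in\mathcal H}|R(h)-\widehat R(h)|\le12B\,\mathbb E\,\mathfrak R(\mathcal H)+9B^2\sqrt{\frac{\log(2/\delta)}{2N}}\le\frac{\epsilon_3}4 .
$$

By Propositions 2.2 and 2.3, some $h_0\in\mathcal H$ is uniformly within $\epsilon_1$ of $f$. Hence $R(h_*)\le R(h_0)+\epsilon_3\le(\epsilon_1+\epsilon_2)^2+\epsilon_3$.

It remains to bound the running time. Evaluating all the kernels (2) at one pair of points takes $\mathcal O(|\mathcal E|T)$ operations. We minimise $\widehat R$ by the Frank-Wolfe method, which needs $\mathcal O(B^2/\epsilon_3)$ linear minimisations over $\mathcal H$ [21]. Each of these reduces to one linear minimisation over each ball $\mathcal F_I$. The minimiser of $\sum_ic_ih(x^{(i)})$ over that ball is a multiple of $\sum_ic_i\widehat K_I^{(T)}(\cdot,x^{(i)})$, found in $\mathcal O(N^2)$ operations. Since $T$ and $B^2/\epsilon_3$ are $\mathcal O(N)$, the total is $\mathcal O(|\mathcal E|N^3)$. ∎

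### 3.2 Classical shadows

The theorem allows noisy labels, so one measurement per ground state is enough.

**Corollary 3.2.** *Suppose each training state $\rho(x^{(i)})$ is measured once, in a uniformly random Pauli basis on each qubit. From $\mathcal O(\epsilon^{-2}\mathcal N(c\epsilon)\log(n/\delta))$ samples one can, with probability at least $1-\delta$, predict all observables $\sum_Pb_PP$ with $\sum_P|b_P|\le1$ to mean squared error $\epsilon$. Here $P$ ranges over Pauli strings of weight at most $k$.*

*Proof.* Each measurement gives an unbiased estimate of $\operatorname{Tr}(P\rho(x))$ of modulus at most $3^k$ [22]. Apply Theorem 3.1 to $3^{-k}P$, with $\epsilon_1=\epsilon_3=c\epsilon$ and $\epsilon_2^2=\mathbb E|y-f|^2\le1$. Unbiasedness gives $R(h_*)=\mathbb E|h_*-f|^2+\epsilon_2^2$, so $\mathbb E|h_*-f|^2\le4c\epsilon$. Choose $c=9^{-k}/4$, take a union bound over the $\mathcal O(n^k)$ strings, and use the triangle inequality in $L^2$. ∎

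### 3.3 Failure without the Kac normalisation

**Proposition 3.3.** *Let $\alpha\le D$ and $\Lambda=\mathbb T$, and replace $\pi_{ij}$ in (A1) by $(1+d(i,j))^{-\alpha}$. Take $k=g=\gamma=2$, $q=1$ and $O=Z_0$. There is a distribution of $x$ for which every learner given $1\le N\le(\kappa-3)/4$ exact labels has expected squared error at least $1/4$ on some family satisfying the assumptions.*

*Proof.* The numbers $t_j=(1+d(0,j))^{-\alpha}$, $j\ne0$, are at most $1$ and sum to $\kappa-1$. Greedily form $M\ge(\kappa-3)/2$ disjoint groups $G_a$ of sites, each of total weight in $[1,2]$. For signs $s_a$, set

$$
H(x)=-X_0-2\sum_{j\ne0}Z_j-\sum_{a=1}^Ms_a\sum_{j\in G_a}t_jx_{0j}Z_0Z_j .
$$

The operators $Z_j$, $j\neq0$, are conserved. In the sector $Z_j=z_j$ the energies are $-2\sum_jz_j\pm\sqrt{1+\varphi^2}$, where $\varphi=\sum_as_a\sum_{j\in G_a}t_jx_{0j}z_j$. Flipping $r$ spins from $z\equiv1$ raises the first term by $4r$ and changes the square root by at most $2r$. So the ground state is unique, the gap is at least $2$, and $f=\varphi/\sqrt{1+\varphi^2}$ evaluated at $z\equiv1$.

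Let $x$ be the indicator vector of a uniformly random group, and draw the signs uniformly. The label of group $a$ depends only on $s_a$, has sign $s_a$, and has square at least $1/2$. With probability at least $1/2$ the test group is absent from the data, and its sign is then independent of the prediction. The error averaged over the signs is therefore at least $1/4$. ∎

For bare Coulomb decay in three dimensions, this gives $\Omega(n^{2/3})$ samples. A logarithmic bound there would need a further hypothesis, such as screening.

## 4 Conclusions and outlook

With bounded interaction strength per qubit, unique gapped ground states can be learned from a size-independent number of samples at every decay exponent. Three limitations remain.

- At $\alpha=D$, the polynomial bound is proved only for $\epsilon\gtrsim1/\log L$.
- Polynomial running time is proved only in the kernel regime. The matrix features used elsewhere have exponential dimension.
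- For $\alpha\le D$ we need a unique ground state.

We have not optimised the degrees of the polynomials. They depend on $D,\alpha,k,q$, and for $\alpha\le D$ also on $g$ and $\gamma$. It would be interesting to treat systems that combine strong short-range couplings with a Kac-normalised tail, since neither of our two arguments covers them.

## A Properties of observables and expectation values

### A.1 Mean-field structure of the ground state

*Proof of Lemma 2.1.* Let $\psi$ be the ground state and $\langle\cdot\rangle$ its expectation. For every operator $A$ and every Hermitian $V$, the gap gives

$$
\langle A^\dagger[H,A]\rangle\ge\gamma\big(\|A\psi\|^2-|\langle A\rangle|^2\big)\ge0,\qquad
\langle[V,[H,V]]\rangle\ge2\gamma\operatorname{Var}V. \tag{3}
$$

*Variance bound.* Let $V=\sum_Xv_X$, with Hermitian $v_X$ supported on $X$ and $|X|\le k$. Put $s_j=\sum_{X\ni j}\|v_X\|$ and $s(X)=\sum_{j\in X}s_j$. Then

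$$
\|[V,[H,V]]\|\le4\sum_Jw_J\sum_{X\cap J\ne\emptyset}\|v_X\|\big(s(J)+s(X)\big).
$$

The sum involving $s(J)$ is at most $\sum_Jw_Js(J)^2\le2gk\sum_js_j^2$. The sum involving $s(X)$ is at most $2gk\sum_X\|v_X\|s(X)=2gk\sum_js_j^2$. By (3),

$$
\operatorname{Var}V\le C\sum_js_j^2 . \tag{4}
$$

*Parts 1 and 2.* Write $H=H_{\setminus i}-\sigma_i\cdot\hat b_i$, where $H_{\setminus i}$ and the three components of $\hat b_i$ act trivially on qubit $i$. Each component is a sum over $J\ni i$ of Hermitian terms on $J\setminus\{i\}$, of norm at most $w_J$. For this sum $s_j\le g\pi_{ij}$, so its variance is at most $C\eta^2$ by (4).

Put $b_i=\langle\hat b_i\rangle$ and $\lambda_i=|b_i|\le4g$. For $A$ on qubit $i$ with $\|A\|\le1$, the variance bound gives

$$
\big\|[H,A]\psi+[\sigma_i\cdot b_i,A]\psi\big\|\le C\eta . \tag{5}
$$

First take $A=u\cdot\sigma_i$, with $u$ a unit vector orthogonal to $\langle\sigma_i\rangle$. Then (3) and (5) give $\gamma\le2\lambda_i+C\eta$. Hence $\lambda_i\ge\gamma/4$ for small $\eta$. Set $e_i=b_i/\lambda_i$. Both $\lambda_i$ and $e_i$ are continuous in $x$, because $\rho(x)$ is.

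Next take $A=|e_i\rangle\langle-e_i|$, so that $[\sigma_i\cdot b_i,A]=2\lambda_iA$. Now (3) and (5) give $2\lambda_i\|A\psi\|^2\le C\eta\|A\psi\|$. Therefore

$$
\big\|(1-|e_i\rangle\langle e_i|)\psi\big\|=\|A\psi\|\le C\eta .
$$

Projecting at most $k$ qubits onto their states $|e_i\rangle$ thus changes $\psi$ by $\mathcal O(\eta)$, which proves part 1. Since $\nabla_iE(e)=-\langle\hat b_i\rangle_e$, part 2 follows by applying part 1 to each term of $\hat b_i$.

*Part 3.* Let $V=\frac12\sum_i(e_i\times\xi_i)\cdot\sigma_i$. Under $e^{-itV}$, the Bloch vector $e_i$ has initial velocity $\xi_i$ and acceleration $-|\xi_i|^2e_i$. Differentiating the energy of the product state twice, and using part 2, gives

$$
\langle[V,[H,V]]\rangle_e=\xi\cdot E''(e)\xi+\sum_i\lambda_i|\xi_i|^2+\mathcal O(\eta)\|\xi\|_2^2 .
$$

The operator $[V,[h_J,V]]$ is supported on $J$ and has norm at most $w_J(\sum_{j\in J}|\xi_j|)^2$. These norms sum to at most $C\|\xi\|_2^2$. By part 1 and (3), the left side above is at least $2\gamma\operatorname{Var}V-C\eta\|\xi\|_2^2$.

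To bound $\operatorname{Var}V$ from below, let $V'=\frac12\sum_i\xi_i\cdot\sigma_i$. Then $[V,V']=-\frac i2\sum_j|\xi_j|^2e_j\cdot\sigma_j$, and $\langle e_j\cdot\sigma_j\rangle\ge1/2$ by part 1. The uncertainty relation gives

$$
\operatorname{Var}V\cdot\operatorname{Var}V'\ge\|\xi\|_2^4/64 .
$$

By (4), $\operatorname{Var}V'\le C\|\xi\|_2^2$. Hence $\operatorname{Var}V\ge c\|\xi\|_2^2$, and part 3 follows for small $\eta$. ∎

### A.2 Analytic continuation from a decoupled system

Expand $h_J(x_J)=w_J\sum_Pu_{J,P}(x_J)P$ in Pauli strings on $J$. The coefficients $u_{J,P}$ are real, bounded by $1$ and $1$-Lipschitz. Let $m^P$ be the monomial obtained from $P$ by substituting $m_j$ for $\sigma_j$. For arbitrary complex coefficients $u$, set $E(m;u)=\sum_{J,P}w_Ju_{J,P}m^P$. For $v=(m_i,\lambda_i)_i\in(\mathbb C^4)^\Lambda$, define

$$
F_i(v,u)=\Big(\nabla_iE(m;u)+\lambda_im_i,\ \tfrac12(m_i\cdot m_i-1)\Big),
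$$

with the bilinear dot product. In this subsection $u$, $v$ and $F$ carry sup norms. Since $\sum_{J\ni i}w_J\le2g$, the polynomial map $F$ and its first two derivatives are bounded on bounded sets, uniformly in $n$.

Let $\bar v(x)=(e(x),\lambda(x))$ be given by Lemma 2.1. Let $u^0$ be the coefficient vector of the decoupled Hamiltonian $-\sum_i\lambda_i(0)e_i(0)\cdot\sigma_i$, supported on the sets $J=\{i\}$. It does not depend on $x$, and $F(\bar v(0),u^0)=0$ exactly. Join $u^0$ to $u(x)$ by the path

$$
p(s;x)=\begin{cases}(1-2s)u^0+2s\,u(0),&0\le s\le\frac12,\\ u((2s-1)x),&\frac12\le s\le1.\end{cases}
$$

This path is $C$-Lipschitz in $s$ and $1$-Lipschitz in $x$, but it need not be analytic. For a constant integer $Q$, chosen below, we replace it by

$$
U(z;x)=\sum_{a=0}^Q\binom Qaz^a(1-z)^{Q-a}\,p\big(\tfrac aQ;x^{[Q]}\big)+\sum_{\ell>Q}z^\ell\big(u(x^{[\ell]})-u(x^{[\ell-1]})\big). \tag{6}
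$$

The $\ell$-th difference has norm at most $2^{-\ell}$, so $U$ is holomorphic for $|z|<2$. Moreover $U(0;x)=u^0$ and $U(1;x)=u(x)$.

**Lemma A.1.** *Let $\alpha\le D$ and let $\eta$ be below a sufficiently small constant. There are constants $Q$ and $r_0\in(0,1/4]$ with the following property. For every $x$ there is a holomorphic function $v(z;x)$ on $\Omega=\{z:\operatorname{dist}(z,[0,1])<r_0\}$ such that*

$$
F(v(z;x),U(z;x))=0,\quad \|v(z;x)\|\le C,\quad v(0;x)=\bar v(0),\quad \|v(1;x)-\bar v(x)\|\le C\eta .
$$

*Proof.* Fix $x$, and put $v_s=\bar v(\max(2s-1,0)\,x)$. This is continuous in $s$. By Lemma 2.1(2), $\|F(v_s,p(s))\|\le C\eta$ on both halves of the path.

*Step 1: inverting the Jacobian.* Write $v_s=(e,\lambda)$ and $E''=E''(e;p(s))$. The Jacobian $A_s=\partial_vF(v_s,p(s))$ acts by

$$
\big(A_s(\xi,\zeta)\big)_i=\big((E''\xi)_i+\lambda_i\xi_i+\zeta_ie_i,\ e_i\cdot\xi_i\big).
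$$

Let $G$ be the compression of $E''+\operatorname{diag}(\lambda_i)$ to the tangent space $\bigoplus_ie_i^\perp$. For $s\ge1/2$ we have $G\ge c$ by Lemma 2.1(3). For $s<1/2$, $G$ is a convex combination of its value at $s=1/2$ and $\operatorname{diag}(\lambda_i)$, so again $G\ge c$. By (A1), $\|G_{ij}\|\le C\pi_{ij}$ for $i\ne j$. Lemma B.1 therefore bounds $G^{-1}$ in the sup norm.

To solve $A_s(\xi,\zeta)=(a,b)$, first read off the normal components $e_i\cdot\xi_i=b_i$. The tangential part of the first equation then determines the rest of $\xi$ through $G^{-1}$. Its normal part determines $\zeta$. Each operation is bounded in the sup norm, so $\|A_s^{-1}\|\le C$. The same holds over $\mathbb C$, by treating real and imaginary parts separately.

*Step 2: local solutions.* For a small constant $r_1$ and $\|u-p(s)\|\le r_1$, the map $v\mapsto v-A_s^{-1}F(v,u)$ is $\frac12$-Lipschitz on the ball $\|v-v_s\|\le r_1$. It moves the centre by at most $C(\eta+\|u-p(s)\|)$. This is at most $r_1/4$ if $\eta$ is small and $\|u-p(s)\|<r_2$, for a suitable constant $r_2\le r_1$.

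Under these conditions $F(\cdot,u)$ has exactly one zero $V_s(u)$ in the ball, and

$$
\|V_s(u)-v_s\|\le\min\big\{r_1/2,\ C(\eta+\|u-p(s)\|)\big\}. \tag{7}
$$

The zero is a uniform limit of polynomial iterates, so it is holomorphic in $u$.

*Step 3: gluing.* The first sum in (6) is a Bernstein polynomial of a Lipschitz function. Hence $\|U(s)-p(s)\|\le CQ^{-1/2}+C2^{-Q}$ for $s\in[0,1]$. Fix $Q$ so that this is at most $r_2/2$. Then $U$ is $C$-Lipschitz on $|z|\le5/4$. So we can fix $r_0$ such that $|z-s|<r_0$ implies $\|U(z)-p(s)\|<r_2$.

For $z\in\Omega$, the set of $s\in[0,1]$ with $|z-s|<r_0$ is a nonempty interval. On it, $s\mapsto V_s(U(z))$ is locally constant. Indeed, by (7) and continuity of $v_s$, this zero lies in the uniqueness ball of every nearby $s'$. So $v(z)=V_s(U(z))$ is well defined, holomorphic and bounded. Uniqueness gives $v(0)=\bar v(0)$, and (7) gives the estimate at $z=1$. ∎

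### A.3 Approximation in the kernel space

We use two standard properties of kernel norms [23]. For $p_a\ge0$ with $\sum_ap_a\le1$,

$$
\|f_1f_2\|_{K_1K_2}\le\|f_1\|_{K_1}\|f_2\|_{K_2},\qquad
\Big\|\sum_ap_af_a\Big\|_{\sum_ap_aK_a}\le\max_a\|f_a\|_{K_a}.
$$

For the kernels (2), they have three consequences.

- **(K1)** For $\ell\le T$, a function of $x_J^{[\ell]}$ bounded by $1$ has $\chi_J$-norm at most $2^{\ell+1}2^{q\ell/2}$.
- **(K2)** Multiply one function from the space of $\chi_J$ by at most two functions from the space of $K_j^{(r)}$ for each $j\in J$. The product has $\widehat K_J^{(r)}$-norm at most $4^k$ times the product of the norms.
- **(K3)** $\|\sum_{J\ni i}w_J\varphi_J\|_{K_i^{(r+1)}}\le2g\max_J\|\varphi_J\|_{\widehat K_J^{(r)}}$.

*Proof of Proposition 2.2.* We take $C_0$ large enough that $C_0\eta\le1/2$ makes Lemmas 2.1 and A.1 applicable.

*Step 1: Taylor coefficients of $v$.* Write $v(z;x)-\bar v(0)=(\xi,\zeta)$ and $e=e(0)$. Since $u^0$ is decoupled, $A_0$ is block diagonal. Its blocks $A_{0,i}$ are real, do not depend on $x$, and have bounded inverses. The equation $F(v,U)=0$ becomes

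$$
(\xi_i,\zeta_i)=-A_{0,i}^{-1}\Big(\zeta_i\xi_i+\sum_{J\ni i}w_J\sum_P(U-u^0)_{J,P}\,\nabla_i(e+\xi)^P,\ \ \tfrac12\xi_i\cdot\xi_i\Big). \tag{8}
$$

The functions $\xi$, $\zeta$ and $U-u^0$ vanish at $z=0$. So the coefficient of $z^r$ on the right involves only coefficients of $(\xi,\zeta)$ of order less than $r$. In particular, all coefficients are real.

By (6), the coefficient of $z^r$ in $U_{J,P}$ is a function of $x_J^{[\max(Q,r)]}$ bounded by a constant. Take $T\ge Q$. By (K1), this coefficient has $\chi_J$-norm at most $C_1^r$ for $1\le r\le T$.

For a large constant $C_2$, let $\mathcal M(z)=\sum_{r\ge1}M_rz^r$ be the power series solving

$$
\mathcal M=C_2\Big(\mathcal M^2+\frac{C_1z}{1-C_1z}(1+\mathcal M)^k\Big).
$$

Its coefficients are nonnegative. By the analytic implicit function theorem it converges near $0$, so $M_r\le C^r$.

We claim that, for $1\le r\le r'\le T$, the coefficient of $z^r$ in each component of $(\xi_i,\zeta_i)$ has $K_i^{(r')}$-norm at most $M_r$, as a function of $x$. We argue by induction on $r$. All lower coefficients have order at most $r'-1$, so they obey the claim for the kernels $K_j^{(r'-1)}$. Assign the quadratic terms of (8) to $J=\{i\}$, whose weight is $g$. Apply (K2) to each product, and then (K3) to the sum over $J$. For large $C_2$, the resulting bound is at most the coefficient of $z^r$ on the right side of the equation for $\mathcal M$. That coefficient is $M_r$, which proves the claim.

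*Step 2: the observable.* Write $O_I(x_I)=\sum_Po_P(x_I)P$, and set

$$
\phi(z;x)=\sum_P\Big(o_P(0)+\sum_{\ell\ge1}z^\ell\big(o_P(x_I^{[\ell]})-o_P(x_I^{[\ell-1]})\big)\Big)\big(e+\xi(z;x)\big)^P .
$$

This function is holomorphic on $\Omega$ and bounded there by a constant. By Lemma A.1 and Lemma 2.1(1),

$$
|\phi(1;x)-f_I(x)|\le C\eta\le\epsilon/2,
$$

provided $C_0$ is large. Let $\phi_r(x)$ be its Taylor coefficients at $z=0$, which are real. By Step 1, (K1) and (K2), their norms for $r\le T$ are dominated by the coefficients of $C(1-Cz)^{-1}(1+\mathcal M)^k$. Therefore

$$
\|\phi_r\|_{\widehat K_I^{(T)}}\le C^{r+1},\qquad 0\le r\le T. \tag{9}
$$

*Step 3: continuation to $z=1$.* Let $\Theta$ be a conformal map from the unit disc onto $\Omega$, with $\Theta(0)=0$ and $\Theta(\theta)=1$ for some $\theta\in(0,1)$. It depends only on $r_0$. Expand $\phi(\Theta(t);x)=\sum_jc_j(x)t^j$. Cauchy's estimate gives $|c_j(x)|\le C$. Hence

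$$
\tilde f_I=\operatorname{Re}\sum_{j\le T}c_j\theta^j
$$

is uniformly within $C\theta^T\le\epsilon/2$ of $\phi(1;\cdot)$, when $T=\lceil C\log(1/\epsilon)\rceil$.

Finally, $c_j=\sum_{r\le j}\phi_r\,[t^j]\Theta(t)^r$. Since $|\Theta|\le2$, we have $|[t^j]\Theta^r|\le2^r$. By (9), the norm of $\tilde f_I$ is at most $C^{T+1}=\operatorname{poly}(1/\epsilon)$. ∎

### A.4 Approximation by matrix features

Write $\tau_t^H(A)=e^{itH}Ae^{-itH}$ and $X_R=\{j\in\Lambda:d(j,X)\le R\}$. We use the spectral flow.

**Lemma A.2** ([18, Lemma 2.6 and Corollary 2.8]). *There is a bounded real odd function $W_\gamma$, with $\int_t^\infty|W_\gamma|\le Ce^{-ct/\log^2t}$ for $t\ge2$, such that the following holds. Along any $C^1$ path $H_s$ with gap at least $\gamma$, the normalised ground space projector satisfies*

$$
\rho_s'=i[\mathcal I_{H_s}(H_s'),\rho_s],\qquad \mathcal I_H(V)=\int_{\mathbb R}W_\gamma(t)\,\tau_t^H(V)\,dt .
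$$

The tail bound makes $|W_\gamma(t)|(1+|t|)e^{C|t|^\beta}$ integrable for every $\beta<1$. In particular, Duhamel's formula gives

$$
\|\mathcal I_H(V)-\mathcal I_{\tilde H}(\tilde V)\|\le C\big(\|V-\tilde V\|+\|H-\tilde H\|\,\|V\|\big). \tag{10}
$$

*Proof of Proposition 2.3.* Let $\alpha>D$, and take $\nu>0$ from Lemma C.1. We make four approximations, each with error at most $\epsilon/4$.

*Step 1: distant parameters.* Let $x'_J=x_J$ for $J\subseteq I_R$, and $x'_J=0$ otherwise. Along the segment from $x'$ to $x$, the derivative of the Hamiltonian is $\sum_{J\not\subseteq I_R}v_J$ with $\|v_J\|\le w_J$. The operator $O_I=O_I(x_I)$ stays fixed. By Lemmas A.2 and C.1,

$$
|f_I(x)-f_I(x')|\le\sup\int|W_\gamma(t)|\sum_{J\not\subseteq I_R}\|[v_J,\tau_{-t}(O_I)]\|\,dt\le CR^{-\nu},
$$

where the supremum is over the segment. Take $R=\lceil(C/\epsilon)^{1/\nu}\rceil$.

*Step 2: distant qubits.* Consider $H_s=H(sx')$ for $0\le s\le1$. Its derivative is a sum of terms inside $I_R$, whose norms add up to at most $b=1+2g|I_R|$. Let $Y=I_{R+R'}$, and let $H_s^Y$ keep only the terms inside $Y$. Then $(H_s^Y)'=H_s'$. For each term $v$ of $H_s'$, Duhamel's formula and Lemma C.1 give

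$$
\|\tau_t^{H_s}(v)-\tau_t^{H_s^Y}(v)\|\le|t|\sup_{|t'|\le|t|}\big\|[H_s-H_s^Y,\tau_{t'}^{H_s}(v)]\big\|\le C\|v\|\,|t|\,e^{C|t|^\beta}R'^{-\nu}.
$$

Replacing the generator of the flow by $\mathcal I_{H_s^Y}(H_s')$ therefore changes its unitary by at most $CbR'^{-\nu}$. Take $R'=\lceil(Cb/\epsilon)^{1/\nu}\rceil$. The new unitary acts only on $Y$, and $|Y|\le\operatorname{poly}(1/\epsilon)$.

*Step 3: discretising the flow.* Divide $[0,1]$ into $Q'=\lceil Cb^2/\epsilon\rceil$ equal intervals, and put $G_r=H^Y_{r/Q'}$. On each interval, freeze the subscript of $\mathcal I$ at the left endpoint and drop the time ordering. By (10), this costs at most $C(b/Q')^2$ per interval. So the unitary is within $Cb^2/Q'$ of

$$
\mathcal U(x)=\prod_{r=Q'-1}^{0}\exp\big(i\,\mathcal I_{G_r}(G_{r+1}-G_r)\big).
$$

We have now approximated $f_I(x)$ by $\operatorname{Tr}\big(\rho_Y\,\mathcal U(x)^\dagger O_I(x_I)\,\mathcal U(x)\big)$. Here $\rho_Y$ is the restriction of $\rho(0)$ to $Y$, which does not depend on $x$.

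*Step 4: discretising the interactions.* The admissible functions on at most $k$ qubits have a $\theta$-net in the sup norm with $2^{\operatorname{poly}(1/\theta)}$ elements. One may take functions that are constant on grid cells, with values in a finite net of the Hermitian unit ball.

Replace $O_I$, and each $h_J/w_J$ with $J\subseteq Y$ and $w_J>0$, by a nearest element of this net. Each $G_r$ changes by at most $2g|Y|\theta$. By (10), $\mathcal U^\dagger O_I\,\mathcal U$ changes by at most $CQ'|Y|\theta$. Take $\theta=c\epsilon/(Q'|Y|)$.

There are $2^{\operatorname{poly}(1/\epsilon)}$ joint choices of net elements. Let $\Phi_I(x)$ be the direct sum of $\mathcal U(x)^\dagger O_I(x_I)\,\mathcal U(x)$ over all of them. It does not depend on the unknown Hamiltonian or observable, and it has the required norm and dimension. We obtain $\varrho$ by placing $\rho_Y$ in the correct block.

For arbitrary $\alpha$, use $\Lambda$ in place of both $I_R$ and $Y$. Steps 1 and 2 then incur no error, and Steps 3 and 4 give dimension $2^{\operatorname{poly}(n/\epsilon)}$. ∎

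## B Technical lemma

The following statement is a form of Wiener's lemma for matrices with off-diagonal decay; see [24] and the references there. We need a constant that is uniform in $L$ although the profile $\pi$ changes with $L$, so we give a direct proof.

**Lemma B.1.** *Let $0\le\alpha\le D$. Let $G=(G_{ij})_{i,j\in\Lambda}$ be a real symmetric block matrix with $G\ge c_1>0$ and $\|G_{ij}\|\le C_1\pi_{ij}$ for $i\ne j$. If $G\xi=a$, then $\max_i|\xi_i|\le C\max_i|a_i|$, where $C$ depends only on $c_1,C_1,D,\alpha$.*

*Proof.* Normalise $\max_i|a_i|=1$, and extend $\xi$ by zero to $\mathbb T$. Let $\ell_*$ be the least integer with $2^{\ell_*}>L/2$. For $0\le\ell\le\ell_*$, put $B(i,\ell)=\{j\in\mathbb T:d(i,j)<2^\ell\}$ and

$$
\mu_\ell=2^{\ell(D-\alpha)}/\kappa,\qquad Y_\ell=\max_{i\in\mathbb T}2^{-\ell D/2}\|\xi_{B(i,\ell)}\|_2 .
$$

The $\mu_\ell$ are nondecreasing. Splitting $\kappa$ into dyadic shells shows that $\sum_\ell\mu_\ell\le C$. Also $Y_0=\max_i|\xi_i|$ and $Y_\ell\le CY_0$.

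Let $X$ be one of the boxes $B(i_0,\ell)$. The principal submatrix of $G$ on $X\cap\Lambda$ is at least $c_1$, so

$$
c_1\|\xi_X\|_2\le|X|^{1/2}+\|G_{X,X^c}\,\xi_{X^c}\|_2 .
$$

Split the last matrix according to $2^{r-1}\le d(i,j)<2^r$, for $1\le r\le\ell_*$. By the Cauchy–Schwarz inequality, the $r$-th part contributes at most $C\mu_rY_r$ to each row. It contributes only to rows within distance $2^r$ of $X^c$, and there are at most $C2^{\ell D}\min(1,2^{r-\ell})$ of those. Therefore

$$
Y_\ell\le C+C\sum_r\mu_rY_r\min(1,2^{(r-\ell)/2})\le C_2\Big(1+\mu_\ell Y_0+\sum_{r>\ell}\mu_rY_r\Big).
$$

Fix $\theta>0$. If $\mu_\ell>\theta$, monotonicity gives $\ell_*-\ell\le C/\theta$. The global bound $\|\xi\|_2\le L^{D/2}/c_1$ then gives $Y_\ell\le C_\theta$, a constant depending also on $\theta$. So for every $\ell$,

$$
Y_\ell\le A+C_2\sum_{r>\ell}\mu_rY_r,\qquad A=C_\theta+C_2+C_2\theta Y_0 .
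$$

Downward induction yields $Y_\ell\le A\prod_{r>\ell}(1+C_2\mu_r)\le C_3A$, with $C_3$ independent of $\theta$. Choosing $\theta=1/(2C_2C_3)$ gives $Y_0\le2C_3(C_\theta+C_2)$. ∎

## C Lieb-Robinson bounds for power law interactions

The bound of Hastings and Koma [27] grows exponentially in time, which is too fast to integrate against $W_\gamma$. We improve it by repeatedly doubling the time and truncating. The doubling argument is modelled on Brandenburg's trick for Banach algebras [25], and has an analogue in long-range percolation [28]. The seminorms below are equivalent to those defining the quantum Lipschitz constant [26].

**Lemma C.1.** *Let $\alpha>D$ and $\nu=\min\{1,(\alpha-D)/2\}$. There is $\beta<1$ with the following property. Let $h_J$ and $v_J$ be Hermitian operators on $J$ of norm at most $w_J$, and let $\tau_t$ be the dynamics of $\sum_Jh_J$. For $A$ supported on $X$, with $|X|\le k$, and for $R\ge1$,*

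$$
\sum_{J\not\subseteq X_R}\|[v_J,\tau_t(A)]\|\le C\|A\|\,R^{-\nu}e^{C|t|^\beta}.
$$

*Proof.* Let $\mathbb E_j$ average over conjugation by the four Pauli operators on qubit $j$. Put $\mathbb E_Z=\prod_{j\in Z}\mathbb E_j$ and $\Delta_j(B)=\|B-\mathbb E_jB\|$. The maps $\mathbb E_j$ are commuting contractions, so

$$
\|B-\mathbb E_ZB\|\le\sum_{j\in Z}\Delta_j(B),\qquad \|[v_J,B]\|\le2w_J\sum_{j\in J}\Delta_j(B). \tag{11}
$$

The second bound also holds for $h_J$. Say that a nonnegative matrix $K$ *controls* $\tau_t$ if $\Delta_j(\tau_tB)\le\sum_lK_{jl}\Delta_l(B)$ for all $j$ and all operators $B$.

*Short times.* Let $\Gamma_{jl}=\sum_{J\ni j,l}w_J$. For a Pauli operator $P$ on qubit $j$, differentiate $[\tau_tB,P]$ in $t$. The terms $h_J$ with $j\notin J$ commute with $P$ and generate a norm-preserving evolution. Bound the other terms by (11), and use $\Delta_j(B)\le\max_P\|[B,P]\|\le2\Delta_j(B)$. For $t\ge0$ this gives

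$$
\Delta_j(\tau_tB)\le2\Delta_j(B)+4\int_0^t\sum_l\Gamma_{jl}\Delta_l(\tau_sB)\,ds .
$$

Negative times are treated in the same way. Hence $2e^{4\Gamma}$ controls $\tau_t$ for $|t|\le1$.

*Truncation.* If $K$ controls $\tau_t$, so does the entrywise minimum $K\wedge2$. To see this, fix $j$ and let $Z=\{l:K_{jl}>2\}$. The quantity $\Delta_l(\mathbb E_ZB)$ vanishes for $l\in Z$ and is at most $\Delta_l(B)$ otherwise. So

$$
\Delta_j(\tau_tB)\le\Delta_j(\tau_t\mathbb E_ZB)+2\|B-\mathbb E_ZB\|\le\sum_{l\notin Z}K_{jl}\Delta_l(B)+2\sum_{l\in Z}\Delta_l(B).
$$

*Doubling.* Set $K_0=(2e^{4\Gamma})\wedge2$ and $K_{r+1}=(K_r^2)\wedge2$. Each $K_r$ is symmetric, has diagonal entries $2$, and controls $\tau_t$ for $|t|\le2^r$. Define

$$
S(K)=\max_j\sum_lK_{jl},\qquad M(K)=\max_j\sum_lK_{jl}(1+d(j,l))^\nu .
$$

The quantity $M$ is submultiplicative, and $M(\Gamma)\le C$ because $\nu<\alpha-D$. Hence $M(K_0)\le C$. Since $\nu\le1$, the weight $(1+d)^\nu$ is subadditive, so $M(K^2)\le2S(K)M(K)$. The entries of $K_r$ are at most $2$, so for every $\ell\ge1$,

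$$
S(K_r)\le2(2\ell+1)^D+\ell^{-\nu}M(K_r).
$$

Take $\ell=M(K_r)^{1/(D+\nu)}$. We obtain

$$
M(K_{r+1})\le C\,M(K_r)^{1+D/(D+\nu)}.
$$

It follows that $\log M(K_r)\le C2^{\beta r}$, where $\beta=\log_2\big(1+\frac D{D+\nu}\big)<1$.

*Conclusion.* Choose the least $r\ge0$ with $2^r\ge|t|$. Since $\Delta_l(A)\le2\|A\|\,\mathbf 1(l\in X)$ and $K_r$ is symmetric,

$$
\sum_j(1+d(j,X))^\nu\Delta_j(\tau_tA)\le2k\|A\|M(K_r)\le C\|A\|e^{C|t|^\beta}. \tag{12}
$$

For $l\notin X_R$ we have $R\le(1+d(j,l))(1+d(j,X))$. Hence

$$
\sum_{J\ni j,\ J\not\subseteq X_R}w_J\le\sum_{l\notin X_R}\Gamma_{jl}\le M(\Gamma)R^{-\nu}(1+d(j,X))^\nu .
$$

Combining this with (11) and (12) proves the lemma. ∎
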